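# Every One-Layer Transformer Is Learnable with Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a one-layer Transformer can be learned from black-box access when its weights satisfy no rank, separation or genericity condition. We show that every one-layer Transformer with width $d$, $H$ softmax heads, $m$ ReLU units and $B$-bit weights is exactly learnable in polynomial time from value queries and at most $(m+1)^2$ equivalence queries. Biases and residual connections are allowed, and oracle values are needed only to polynomially many bits. The learner outputs a Transformer that agrees with the target on every real input of every length. It follows that one-layer Transformers are PAC learnable with value queries under every input distribution. The main obstacle has no counterpart in feedforward networks: different hidden units can switch at exactly the same inputs, and a head can cancel from every local piece of the function. We overcome it with nearly constant sequences, on which the contribution of each unit either averages to zero or is controlled by one halfspace. Finally, we note that exact learning needs the equivalence queries and that, under a cryptographic assumption, the result extends neither to binary labels nor to two layers.

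## 1. Introduction

A deployed Transformer (Vaswani et al., 2017) answers whatever inputs its users choose, so one would like to know whether those answers give the model away. Bhattamishra et al. (2026) posed this as a problem of learning with queries. They recovered a single attention head exactly, and reduced the learning of a single-head, one-layer Transformer to the learning of its ReLU feedforward network (FFN). They left multi-head models open. They also asked whether the *function* can be learned when the parameters are not identifiable, at least under a fixed input distribution. Kim and Kim (2026) have since recovered multi-head attention and, under additional conditions, a bias-free ReLU network on top of it.

To our knowledge, every polynomial-time guarantee for attention followed by a ReLU network places structural conditions on the weights. This leaves open whether the class itself is learnable, or whether some choice of weights defeats every efficient learner.

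**Problem.** The target maps a sequence $X\in\mathbb R^{N\times d}$ of any length $N$ to
$$f(X)=g_0(X)+\sum_{k=1}^m w_k\,\mathrm{ReLU}(g_k(X)),$$
where each $g_k$ is an affine function of the last token and of the outputs of $H$ softmax heads. In the model of Angluin (1988), the learner may ask for the value of $f$ at any input. It may also propose a hypothesis and receive a counterexample. Its goal is a Transformer that computes $f$.

**Contributions.** We settle this problem for all weights of finite bit length.

**(i) Exact learning.** We give a randomized polynomial-time algorithm that exactly learns every one-layer Transformer (Theorem 4.1). The numbers $H$ and $m$ may exceed $d$, units may cancel, and attention may be saturated. No separate FFN learner is assumed.

**(ii) Distribution-free learning.** Unlabelled examples can replace the equivalence queries. Under any distribution, the learner matches $p$ bits of the target on all but an $\epsilon$ fraction of inputs, in time polynomial in $p$ and $1/\epsilon$ (Theorem 5.1). When the distribution can be sampled, value queries alone suffice. This answers the approximation and PAC questions of Bhattamishra et al. (2026, Sec. 7.1) for finite-bit weights, with the FFN included.

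**(iii) Limits.** Standard constructions show that exact learning from values alone takes exponentially many queries. They also show that learning is cryptographically hard if the oracle returns only signs, or if the model has two layers (Proposition 6.1).

At a high level, ReLU networks are usually learned by finding an input where exactly one unit switches. With attention underneath, such an input need not exist (Lemma 4.2). We show that units can always be separated while the last token stays fixed at a generic value. To compare different last tokens, we use sequences made of two nearly equal vectors in varying proportions. There the sign of a unit is governed by a derivative of the sigmoid. A single weighted average cancels the signs of all relevant derivatives of order at least two. What remains is a sum of halfspace functions of the last token, which can be learned directly.

## 2. Related Work

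**Learning Neural Nets with Queries.** Bisecting between examples to locate a hyperplane goes back at least to Baum (1991) and Kwek and Pitt (1998). For ReLU networks, reading a unit from the change across its boundary underlies Milli et al. (2019), Carlini et al. (2020) and Daniely and Granot (2023), which rely on independence or general position. Chen et al. (2021) learn arbitrary one-hidden-layer networks under Gaussian inputs. Our bisection steps follow this line of work.

**Learning Attention.** Chen and Li (2025) learn multi-head attention from random examples, in time exponential in the number of heads. The closest works are Bhattamishra et al. (2026) and Kim and Kim (2026). Both allow real weights and use exact arithmetic, and on the models they cover they need far fewer queries than we do and no counterexamples. Our sequences of two vectors are the repeated-token probes of Kim and Kim, which extend the two-token probes of Bhattamishra et al. We use them for a different purpose, namely to control the signs of hidden units. Cryptanalytic attacks have been demonstrated on full blocks (Zheng et al., 2026) and on deep models (Lin et al., 2026; Tang and Wang, 2026). They treat richer architectures, but we know of no guarantee for them that covers all weights.

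We also use three classical tools: Prony's method (see Ben-Or and Tiwari, 1988), Kronecker substitution, and the cyclic monotonicity of gradients of convex functions (Rockafellar, 1966).

## 3. Definitions

An input $X\in\mathbb R^{N\times d}$ has tokens $x_1,\dots,x_N$. We write $q=x_N$ and $\bar q=(q,1)$. An affine form $\ell(q)=\ell^\top\bar q$ is identified with its coefficient vector. A number is *$B$-bit* if it is a multiple of $2^{-B}$ of absolute value at most $2^B$, and *dyadic* if it is $B$-bit for some $B$. The sigmoid is $\sigma(t)=1/(1+e^{-t})$.

**Model class.** A *head* is a matrix $W\in\mathbb R^{d\times(d+1)}$, which merges the key map, the query map and the query bias. Its output is
$$y_W(X)=\sum_i\alpha_W(x_i)\,x_i,\qquad \alpha_W(x_i)=\frac{\exp(x_i^\top W\bar q)}{\sum_j\exp(x_j^\top W\bar q)}.$$
An *attention function* is an expression
$$g(X)=c^\top\bar q+\sum_W a_W^\top y_W(X)$$
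over finitely many distinct heads. We identify $g$ with its coefficients $(c,a)$, taking $a_W=0$ for absent heads.

A *one-layer Transformer* is a function $f=g_0+\sum_{k=1}^m w_k\,\mathrm{ReLU}(g_k)$, where the attention functions $g_0,\dots,g_m$ use a common set of at most $H$ heads. This covers multi-head attention followed by a one-hidden-layer FFN and a linear readout, with biases and both residual connections. There is no normalisation or positional encoding. The heads and coefficients of the target are $B$-bit, and the learner knows $d$ and upper bounds $H,m,B$.

**Oracles.** A *value query* consists of a dyadic input $X$ and a precision $p$ written in unary. It returns any number within $2^{-p}$ of $f(X)$.

An *equivalence query* consists of a hypothesis $\hat f$. It either confirms that $\hat f=f$ on all real inputs of all lengths, or returns a dyadic $X$ with $\hat f(X)\ne f(X)$. The *size* of this counterexample is the description length of $X$ plus the least $p\ge0$ with $|\hat f(X)-f(X)|\ge2^{-p}$.

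Our intermediate hypotheses are Transformers plus *gated terms* $\operatorname{sgn}\ell(q)\cdot g(X)$, where $\ell$ is a nonzero affine form and $g$ is an attention function. Here $\operatorname{sgn}\ell(q)$ is the sign of the first nonzero entry of $(\ell(q),\ell_1,\dots,\ell_d)$. Equivalently, it is the sign of $\ell$ at $q+(\varepsilon,\dots,\varepsilon^d)$ for small $\varepsilon>0$. A wrong hypothesis is therefore wrong on an open set, so it has a dyadic counterexample. The final output has no gated terms.

## 4. Learning One-Layer Transformers with Queries

**Theorem 4.1.** *There is a randomized algorithm with the following guarantee for every one-layer Transformer $f$ with $B$-bit weights. With probability at least $1-\delta$:*

- *it uses value queries and at most $(m+1)^2$ equivalence queries;*
- *its running time is polynomial in $d,H,m,B,\log(1/\delta)$ and the size of the largest counterexample;*
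- *it outputs a one-layer Transformer that equals $f$ on all real inputs of all lengths.*

*The output has at most $H(H+1)/2$ heads and $2m$ units. If no two heads of $f$ differ by a rank-one matrix, it has at most $H$ heads and $m$ units.*

We begin with an identity that explains the difficulty. It is also used at the end of the proof.

**Lemma 4.2.** *Fix a head $W$ and a nonconstant affine form $\ell$. For $\kappa\in\mathbb R^d$, let $y[\kappa]$ be the output of the head $W+\kappa\ell^\top$. For $\kappa,a\in\mathbb R^d$, put*
$$g^+=\kappa^\top y[\kappa]-a^\top y[0]+(a-\kappa)^\top y[a],\qquad g^-=(\kappa-a)^\top(y[\kappa]-y[a]).$$
*Then $|g^\pm|=\operatorname{sgn}\ell(q)\,g^\pm$ on all inputs, and $g^+-g^-=a^\top(y[\kappa]-y[0])$.*

*Proof.* The function $\psi(u)=\log\sum_i e^{x_i^\top u}$ is convex, and $y_W=\nabla\psi(W\bar q)$. Sum the inequality $(u-u')^\top\nabla\psi(u)\ge\psi(u)-\psi(u')$ around the cycles of heads $\kappa\to0\to a\to\kappa$ and $\kappa\to a\to\kappa$. This gives $\ell(q)g^\pm\ge0$. When $\ell(q)=0$, the three head outputs coincide and $g^\pm=0$. The last identity follows by subtraction. ∎

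So the two units of $|g^+|-|g^-|$ always switch together, and the head $W+a\ell^\top$ cancels on both sides of the switch. A unit can also vanish on several hyperplanes, as does the alternating sum of $a^\top y$ over the four heads $W+i\kappa\ell^\top+j\kappa'\ell'^\top$ with $i,j\in\{0,1\}$. Such hyperplanes can cut the space of last tokens into exponentially many regions.

**Normal form.** Substitute $\mathrm{ReLU}(t)=(t+|t|)/2$, absorb $|w_k|/2$ into $g_k$, and merge proportional terms. This gives
$$f=g_0+\sum_k s_k|g_k|,\qquad s_k\in\{\pm1\},$$
with at most $m$ *units* $g_k$, which are nonzero and pairwise non-proportional. After replacing $B$ by $O(B+\log m)$, every combination of $g_0$ and the units with coefficients in $\{0,\pm1\}$ is $B$-bit. To *find a unit* means to compute $s_k$ and one of $\pm g_k$ exactly.

An input $X$ has *margin* $\eta>0$ if $|g_k(X)|\ge\eta$ for every unit. Near such an input, $f$ equals its *local formula*
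$$F_X=g_0+\sum_k s_k\operatorname{sign}(g_k(X))\,g_k,$$
which is a $B$-bit attention function.

**Precision.** We write $A\lesssim A'$ for $A\le2^{\mathrm{poly}}A'$. The exponent is a fixed polynomial in $d,H,m,B,\log(1/\delta)$, the size of the current procedure's input, and the bit lengths of the parameters already chosen. A *small enough* parameter is a suitable power of two that is $\gtrsim1$. Each procedure chooses a constant number of parameters, in the order stated, so they all have polynomially many bits.

On inputs whose entries are $\lesssim1$, a $B$-bit attention function and its first two derivatives are $\lesssim1$ in absolute value. They can be evaluated to $p$ bits in polynomial time. Repeating every token equally often, with $q$ still last, changes no attention function.

**Generic tokens.** Let $v=(\beta,\dots,\beta^d)$ with $\beta=2^{-2B-3}$. Any $B$-bit vector $a$ can be read from the number $v^\top a$ by rounding off one coordinate at a time.

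Let $B'=20dB+H$. For an $L$-bit token $q$, put $q^+=q+(\varepsilon,\dots,\varepsilon^d)$, where $\varepsilon\le2^{-L-2B'-3}$ is a power of two. We call such tokens *generic*. The same rounding shows that, for every $B'$-bit affine form $\ell$:

- **(G1)** $\ell$ can be computed from the number $\ell(q^+)$.
- **(G2)** If $\ell\neq0$, then $|\ell(q^+)|\gtrsim1$ and $\ell(q^+)$ has sign $\operatorname{sgn}\ell(q)$.

In particular, at a generic last token $q$, the number $\lambda_W=v^\top W\bar q$ determines the $B$-bit head $W$.

### 4.1 Reading the Local Formula

Let $X$ have a generic last token $q$. Let $\tau>0$ satisfy $|\tau\lambda_W|\le1/2$ for every $B$-bit $W$. The *spread* $X^\tau$ replaces each token $x_i$ by the tokens $x_i+j\tau v$, $0\le j\le4H$, and keeps $q$ last. Put $z_W=e^{\tau\lambda_W}$. For distinct $B$-bit heads, these numbers lie in $[1/2,2]$ and are $\gtrsim1$ apart.

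**Lemma 4.3.** *Let $g$ be an attention function with at most $2H$ heads, all $B$-bit, and arbitrary real coefficients $(c,a)$. For $1\le j\le4H$, let $G_i(j)$ be the gradient of $g$ at $X^\tau$ with respect to the token $x_i+j\tau v$. There are vectors $A_{W,i},C_{W,i}$ such that*
$$G_i(j)=\sum_W(A_{W,i}+jC_{W,i})\,z_W^j\tag{1}$$
*and, for each $W$,*
$$\|a_W\|\lesssim\max_i\big(\|A_{W,i}\|+\|C_{W,i}\|\big)\lesssim\max_{i,j}\|G_i(j)\|.\tag{2}$$
*The implied factors depend on $X$ only through its length and $q$.*

*Proof.* The gradient of $a_W^\top y_W$ with respect to a token $x$ other than the last is
$$\alpha_W(x)\big[a_W+\big(a_W^\top(x-y_W)\big)W\bar q\big].\tag{3}$$
At $x=x_i+j\tau v$ we have $\alpha_W(x)=\alpha_W(x_i)z_W^j$, and the bracket is affine in $j$. So (3) has the form $(A_{W,i}+jC_{W,i})z_W^j$, which proves (1).

The sum of the expression (3) over all tokens of $X^\tau$, including the last, is exactly $a_W$. This gives the first inequality in (2). The second follows from Lemma A.1. ∎

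No lower bound on the attention weights was needed, so the lemma covers saturated attention.

**Lemma 4.4.** *Given $p$ and a dyadic input $X$ with a generic last token and margin $2^{-p}$, one can compute $F_X$ exactly in polynomial time from value queries.*

*Proof.* Choose $\tau$ small enough that no unit changes sign when we pass from $X$ to $X^\tau$ and then move one coordinate by at most $\tau$. On these inputs $f=F_X$. Finite differences therefore estimate the gradients $G_i(j)$ of $F_X$ to within $\eta$ in each coordinate, for any $\eta\gtrsim1$ that we choose.

*(i) Identifying the heads.* By linear programming, find a monic polynomial $P(z)=\sum_lP_lz^l$ of degree $2H$ with $|P_l|\le9^H$, such that the estimates of
$$\sum_lP_l\,G_i(j+l),\qquad 1\le i\le N,\quad1\le j\le2H,$$
have all coordinates at most $9^H\eta$ in absolute value. The program is feasible, because $\prod_W(z-z_W)^2$ times a power of $z$ annihilates (1).

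For the solution $P$, the true sums are $\lesssim\eta$. By (1), they equal
$$\sum_W\big[P(z_W)(A_{W,i}+jC_{W,i})+z_WP'(z_W)C_{W,i}\big]z_W^j.$$
Lemma A.1 shows that $P(z_W)C_{W,i}$ and $P(z_W)A_{W,i}+z_WP'(z_W)C_{W,i}$ both have norm $\lesssim\eta$. Multiplying the second by $P(z_W)$ and using the first gives
$$P(z_W)^2\big(\|A_{W,i}\|+\|C_{W,i}\|\big)\lesssim\eta.$$
If $a_W\ne0$, then $\|a_W\|\ge2^{-B}$, so (2) gives $|P(z_W)|\lesssim\sqrt\eta$. Since $P$ is monic, it has a complex root at distance $\lesssim\eta^{1/(4H)}$ from $z_W$.

Take $\eta$ small enough and approximate all roots of $P$. From the root near $z_W$, take the logarithm of the real part, divide by $\tau$ and round. This recovers the dyadic number $\lambda_W$, and hence $W$. Apply this to every root, discarding those that do not yield a $B$-bit matrix. We obtain a list of at most $2H$ distinct heads that contains every head with $a_W\neq0$.

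*(ii) Identifying the coefficients.* For this list, the gradients are a computable linear function of $a$. By (2), its least singular value is $\gtrsim1$. For small enough $\eta$, least squares followed by rounding gives $a$ exactly. Subtracting $\sum_Wa_W^\top y_W(X)$ from $f(X)$ and rounding gives $c^\top\bar q$, and (G1) gives $c$. ∎

### 4.2 Finding a Hidden Unit

We next show that units do not switch together while a generic last token stays fixed. A *random shift* $\Xi$ of radius $\rho$ adds an independent value to every coordinate of every token except the last. Each value is uniform on a dyadic grid in $[-\rho,\rho]$.

**Lemma 4.5.** *Fix a generic $q$, the step $\tau$, an input length and a bound on the entries. For every small enough $\rho$ there is $K\lesssim1$ with the following property. For every such input $X$, every $\eta>0$, every grid of mesh at most $\min(\eta,\rho)$, and all distinct units $g_k,g_l$, the input $Z=X^\tau+\Xi$ satisfies*
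$$\Pr\big[|g_k(Z)|\le\eta\big]\le K\eta,\qquad \Pr\big[|g_k(Z)|\le\eta\text{ and }|g_l(Z)|\le\eta\big]\le K\eta^2.$$

*Proof.* We prove the second bound first. Let $a_k,a_l$ be the stacked head coefficients of the two units.

Suppose they are linearly dependent. Then a nontrivial combination of $g_k$ and $g_l$ with $B$-bit multipliers is a $B'$-bit affine form in $q$. This form is nonzero, since the units are not proportional. By (G2), the event is empty unless $\eta\gtrsim1$, and in that case the bound is trivial.

Suppose they are independent. Since they are $B$-bit, (2) gives, at $X^\tau$,
$$\|s\nabla g_k+t\nabla g_l\|\gtrsim\|sa_k+ta_l\|\gtrsim\|(s,t)\|\qquad\text{for all }s,t\in\mathbb R,$$
where the gradients are taken in the shifted coordinates. By the Cauchy–Binet formula, the Jacobian of $(g_k,g_l)$ has a $2\times2$ minor of absolute value $\gtrsim1$.

Condition on all coordinates of $\Xi$ except these two. Second derivatives are $\lesssim1$. So for small enough $\rho$, the map from the two coordinates to $(g_k,g_l)$ is injective, and its inverse has Lipschitz constant $\lesssim1$. The event thus confines the two coordinates to a set of diameter $\lesssim\eta$, which has probability $\lesssim(\eta/\rho)^2$.

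For the first bound, use (G2) if $a_k=0$. Otherwise, run the same argument with one coordinate in which the derivative of $g_k$ is $\gtrsim1$ in absolute value. ∎

**Lemma 4.6.** *Suppose dyadic inputs $X,X'$ have the same generic last token and margin $2^{-p}$, and $F_X\ne F_{X'}$. Then one can find a unit in polynomial time, with probability at least $1-\delta$.*

*Proof.* Repeat tokens so that $X$ and $X'$ have the same length. With one random shift $\Xi$, define
$$Z(t)=\big((1-t)X+tX'\big)^\tau+\Xi,\qquad t\in[0,1].$$
For small enough $\tau$ and $\rho$, the local formulas at the endpoints are $F_X$ and $F_{X'}$. Each $g_k(Z(t))$ is $\Lambda$-Lipschitz in $t$ for some $\Lambda\lesssim1$.

Consider the times $t$ that are multiples of $2^{-T}$. If two units change sign between consecutive times, then both have absolute value at most $\Lambda2^{-T}$ at those times. By Lemma 4.5, this happens somewhere with probability at most $m^2(2^T+1)K\Lambda^24^{-T}$. Choose a polynomial $T$ that makes this at most $\delta/2$. Next choose $\eta\le\Lambda2^{-T}$ with $m(2^T+1)K\eta\le\delta/2$, and then the mesh of the grid. With probability at least $1-\delta$, all these inputs have margin $\eta$, and at most one unit changes sign between consecutive times.

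Using Lemma 4.4, bisect while keeping different local formulas at the two ends. After $T$ steps we have consecutive inputs $Z,Z'$ between which exactly one unit $g_k$ changes sign. Then
$$J=\tfrac12(F_Z-F_{Z'})=s_k\operatorname{sign}(g_k(Z))\,g_k.$$
So $J=\pm g_k$. Also $J(Z)=s_k|g_k(Z)|$ has absolute value at least $\eta$, so evaluating it reveals $s_k$. ∎

### 4.3 Changing the Last Token

Let $N_0=O(H^2)$ be the odd integer of Lemma A.2. For $1\le j<N_0$, the *reference input* $R_j(q)$ consists of $j$ copies of $q+\tau v$ followed by $N_0-j$ copies of $q$. With $\theta_j=\log\frac j{N_0-j}$, each head outputs $y_W=q+\tau\sigma(\theta_j+\tau\lambda_W)v$. For small $\tau$, every attention function therefore satisfies
$$g(R_j(q))=M_{-1}(q)+\sum_{n\ge0}\frac{\tau^{n+1}}{n!}\,\sigma^{(n)}(\theta_j)\,M_n(q),\tag{4}$$
where
$$M_{-1}(q)=c^\top\bar q+\sum_Wa_W^\top q,\qquad M_n(q)=\sum_W(a_W^\top v)\,\lambda_W^n\quad(n\ge0).$$

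For a unit $g_k$, the first three coefficients $M_{-1},M_0,M_1$ are $B'$-bit affine forms in $q$. Let $\ell_k$ be the first of them that is not the zero form. If all three are zero, call the unit *flat*. Define
$$\Phi(q)=g_0+\sum_{k\text{ not flat}}s_k\operatorname{sgn}\ell_k(q)\,g_k.$$
Thus $\Phi$ assigns an attention function to each token $q$.

**Lemma 4.7.** *Let $q$ be generic and $\tau$ small enough. Then all reference inputs $R_j(q)$ have margin $\gtrsim1$. If they all have the same local formula, that formula is $\Phi(q)$.*

*Proof.* If $g_k$ is not flat, then by (G2) its first nonzero coefficient at $q$ is $\ell_k(q)$.

If $g_k$ is flat, then some $a_W$ is nonzero, since otherwise $g_k=M_{-1}=0$. Hence some $a_W^\top v$ is nonzero. The $\lambda_W$ are distinct, so by the Vandermonde determinant $M_n(q)\ne0$ for some $n<H$. Let $n_k\ge2$ be the least such $n$. It does not depend on $j$.

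In both cases the first nonzero coefficient has polynomially many bits, so it is $\gtrsim1$ in absolute value. Apply Lemma A.2(a) and Taylor's theorem. For small enough $\tau$, the first nonzero term of (4) is at least twice as large as the remainder. This gives the margin.

Since $\sigma$ and $\sigma'$ are positive, a unit that is not flat has sign $\operatorname{sgn}\ell_k(q)$ at every $R_j(q)$. A flat unit has sign $\operatorname{sign}M_{n_k}(q)\cdot\operatorname{sign}\sigma^{(n_k)}(\theta_j)$. The weights $\mu_j$ of Lemma A.2(b) cancel every flat unit, so
$$\sum_j\mu_jF_{R_j(q)}=\Phi(q).$$
The weights sum to one, and the claim follows. ∎

By (G2), $\Phi(q)=\Phi(q^+)$ for every dyadic $q$. Lemmas 4.4, 4.6 and 4.7 therefore give a procedure that **either evaluates $\Phi$ exactly at a given dyadic token or finds a unit**.

Grouping proportional forms, write
$$\Phi(q)=\Phi(0)+\sum_{\ell\in\mathcal L}\big(\operatorname{sgn}\ell(q)-\operatorname{sgn}\ell(0)\big)J_\ell.\tag{5}$$
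The forms in $\mathcal L$ are nonconstant and pairwise non-proportional, and each $J_\ell$ is a nonzero attention function. There are no more forms than units. Let $\hat\Phi$ be the right side of (5) with the sum restricted to a subset $\mathcal L'$ whose terms are known.

**Lemma 4.8.** *Given a dyadic $q$ with $\Phi(q)\neq\hat\Phi(q)$, one can compute a new term of (5) in polynomial time from evaluations of $\Phi$.*

*Proof.* Let $u=0^+$. For distinct $\ell,\ell'\in\mathcal L$, the affine form $\ell(u)\ell'-\ell'(u)\ell$ is nonzero and has polynomially many bits. Let $u'=q^+$, with $\varepsilon$ small enough that none of these forms vanishes at $u'$. The segment from $u$ to $u'$ then meets different hyperplanes $\{\ell=0\}$ at different times
$$t_\ell=\frac{\ell(u)}{\ell(u)-\ell(u')}.$$
These times are rationals with denominators $\lesssim1$.

The function $\Phi-\hat\Phi$ is zero at $u$ and nonzero at $u'$. Bisection isolates one time $t_\ell$ with $\ell\notin\mathcal L'$, and continued fractions give it exactly. At the crossing point, every other form in $\mathcal L$ has a nonzero rational value with denominator $\lesssim1$. So on a ball of radius $\gtrsim1$ around this point, $\Phi-\hat\Phi$ takes just two values, which differ by $2J_\ell$.

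For each $i\le d$, translate the segment by $\rho e_i$ with $\rho$ small enough, and find the crossing time inside this ball in the same way. The time changes by $\rho\,\ell_i/(\ell(u)-\ell(u'))$. Together with the crossing point, these numbers determine $\ell$ up to scale. Normalise its first nonzero coefficient to one. The values on the two sides then determine the corresponding $J_\ell$. ∎

### 4.4 The Algorithm

The last lemma converts a correct hypothesis into an ordinary Transformer.

**Lemma 4.9.** *Suppose $\sum_{\ell\in\mathcal L'}\operatorname{sgn}\ell(q)\,J_\ell(X)$ is continuous at every input length, where the forms are nonconstant and pairwise non-proportional. Suppose the $J_\ell$ use at most $H$ heads in total. Then each term can be rewritten in polynomial time as $|G^+|-|G^-|$ for attention functions $G^\pm$, using at most $\binom H2$ new heads in total. If no two heads differ by a rank-one matrix, each term is a multiple of $|\ell(q)|$.*

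*Proof.* Fix $\ell$. By continuity, $J_\ell(X)=0$ whenever $q$ lies on $\{\ell=0\}$ and on no other hyperplane. By density, this holds for all $q$ on $\{\ell=0\}$.

Call two heads equivalent if their difference is $\kappa\ell^\top$ for some $\kappa$. Choose $q$ on the hyperplane at which inequivalent heads have different vectors $W\bar q$. The expansion (4) holds for any direction $v$. Applied to $J_\ell$, it gives $M_n(q)=0$ for all $n$ and $v$, by Lemma A.2(a). For almost every $v$, different classes have different values of $\lambda_W$. The Vandermonde determinant then shows that the $a_W$ sum to zero in each class.

It follows that $c^\top\bar q$ vanishes on the hyperplane, so $c=\gamma\ell$ for a scalar $\gamma$. Writing $W'$ for a fixed representative of the class of $W$, we have
$$J_\ell=\gamma\ell+\sum_{W\neq W'}a_W^\top(y_W-y_{W'}).$$
Lemma 4.2 writes each summand as $g^+-g^-$, using one new head. Let $G^\pm$ be $\max(\pm\gamma,0)\,\ell$ plus the sum of the functions $g^\pm$. Then $|G^\pm|=\operatorname{sgn}\ell(q)\,G^\pm$ and $J_\ell=G^+-G^-$, as required.

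Two distinct heads are equivalent for at most one $\ell$, and only if their difference has rank one. This gives both remaining claims. ∎

*Proof of Theorem 4.1.* The algorithm works in phases. A phase ends as soon as any step finds a unit. The learner then subtracts $s_k|g_k|$ from all later oracle values and adds it to all later hypotheses. So the next phase has a target of the same kind with one unit fewer. Below, $f$ and $\Phi$ refer to the target of the current phase.

A phase evaluates $\Phi(0)$, sets $\mathcal L'=\emptyset$, and repeats the following steps.

1. Submit the hypothesis $X\mapsto\hat\Phi(x_N)(X)$. If it is accepted, stop. Otherwise, let $X$ be the counterexample and $q$ its last token. Value queries of increasing precision give a lower bound on the error at $X$.
2. Replace $q$ by $q^+$, spread the input, and add a random shift. Call the result $Z$. For small enough $\varepsilon,\tau,\rho$, we still have $f(Z)\ne\hat\Phi(q)(Z)$. By Lemma 4.5, $Z$ has margin $\gtrsim1$ with high probability. Hence $F_Z\ne\hat\Phi(q)$.
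3. Compute $F_Z$ and all $F_{R_j(q^+)}$ by Lemma 4.4. If two of them differ, find a unit by Lemma 4.6.
4. Otherwise, Lemma 4.7 gives $\Phi(q)=F_Z\ne\hat\Phi(q)$. Add a term to $\hat\Phi$ by Lemma 4.8.

Every equivalence query stops the algorithm, ends the phase, or enlarges $\mathcal L'$. There are at most $m+1$ phases, each with at most $m+1$ equivalence queries. The coefficients kept between rounds have $\mathrm{poly}(d,H,B)$ bits, so precision does not accumulate. There are polynomially many randomized steps, and we divide the failure probability $\delta$ among them.

The accepted hypothesis equals the target and is therefore continuous. Lemma 4.9 removes its gated terms. The units found and the forms in $\mathcal L'$ number at most $m$ together, and they use only heads of the target. Since $|g|=2\,\mathrm{ReLU}(g)-g$, the output has the stated size. ∎

**Discussion.** The learner need not find every unit or every head, and Lemma 4.2 shows that some are not determined by the function. The reference inputs are what make this harmless. Each counterexample either exposes a unit or corrects a function of the last token that has at most $m$ terms.

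## 5. Distribution-Free Learning

An interface to a deployed model does not answer equivalence queries. The standard simulation of Angluin (1988) replaces them by random inputs.

**Theorem 5.1.** *Let $\mathcal D$ be any distribution on sequences of at most $N$ tokens with $L$-bit entries, and let $f$ be any one-layer Transformer with $B$-bit weights. There is an algorithm that uses value queries and $O(m^2\epsilon^{-1}\log(m/\delta))$ unlabelled samples from $\mathcal D$, and runs in time*
$$\mathrm{poly}\big(d,H,m,B,N,L,p,1/\epsilon,\log(1/\delta)\big).$$
*With probability at least $1-\delta$, it outputs a one-layer Transformer $\hat f$ with at most $H$ heads and $2m$ units such that*
$$\Pr_{X\sim\mathcal D}\big[|\hat f(X)-f(X)|>2^{-p}\big]\le\epsilon.$$

*Proof.* Run the phases above with failure probability $\delta/2$. To answer an equivalence query, draw $\lceil\epsilon^{-1}\ln(2(m+1)^2/\delta)\rceil$ fresh samples. Estimate the error on each to within $2^{-p-2}$. Return a sample whose estimated error exceeds $2^{-p-1}$, and accept if there is none.

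A returned sample has error at least $2^{-p-2}$, so it has polynomial size. A hypothesis that violates the guarantee is accepted with probability at most $\delta/(2(m+1)^2)$. A union bound covers all equivalence queries.

The accepted hypothesis may be discontinuous, so we remove its gated terms differently. Fix one $\varepsilon$ for all $L$-bit tokens and put $\tilde\ell(q)=\ell(q^+)$, which is affine in $q$. By (G2), on these tokens $\tilde\ell$ has sign $\operatorname{sgn}\ell(q)$ and absolute value $\gtrsim1$. For some $M\lesssim1$, every input with $L$-bit entries therefore satisfies
$$\operatorname{sgn}\ell(q)\,J_\ell=|J_\ell+M\tilde\ell|-|M\tilde\ell|.$$
This uses two units and no new head. ∎

For real tokens with bounded entries, $f$ has Lipschitz constant $\lesssim1$. The guarantee then holds for a predictor that first rounds its input to polynomially many bits. In particular, by truncating and drawing its own samples, the learner handles Gaussian inputs with value queries alone.

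## 6. Limits of Learnability with Queries

The following statements use standard constructions, and we include them to mark the boundary of Theorem 4.1. We need two published results.

- If local pseudorandom generators with polynomial stretch exist, then DNF formulas, and hence CNF formulas, are not PAC learnable in polynomial time (Daniely and Vardi, 2021).
- If one-way functions exist and CNF formulas are not PAC learnable in polynomial time, then they remain so with membership queries (Angluin and Kharitonov, 1995).

**Proposition 6.1.**

*(a) Exact learning of one-layer Transformers from value queries alone takes $\Omega(2^B)$ queries, even when $d=1$ and $m=3$.*

*(b) Assume that local pseudorandom generators with polynomial stretch exist. Then no polynomial-time algorithm PAC learns the binary label $\mathbf 1[f>0]$ of a one-layer Transformer from labelled examples and label queries. Nor does one PAC learn two-layer Transformers from examples and value queries.*

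*Proof.* (a) Use the hat functions $\mathrm{ReLU}(q-t+1)-2\,\mathrm{ReLU}(q-t)+\mathrm{ReLU}(q-t-1)$, as in Sarangi et al. (2026). For even $t\in[0,2^{B-1}]$ they are nonzero on disjoint sets, so each query tests only one value of $t$.

(b) We lift a Boolean function to real inputs, in the spirit of Chen et al. (2022). Let $\chi$ be a CNF formula. For a clause $C$, let $S_C(q)$ be the sum of its literals, written as $q_i$ or $1-q_i$. Let $\Delta(q)=\sum_i\operatorname{dist}(q_i,\{0,1\})$, and note that $\operatorname{dist}(t,\{0,1\})=|t|+|t-1|-|t-\frac12|-\frac12$. Then
$$f_\chi=1-4\Delta(q)-\sum_C\mathrm{ReLU}\big(2-4S_C(q)\big)$$
is a one-layer Transformer.

If $\Delta(q)\ge1/4$, then $f_\chi\le0$. Otherwise, let $b$ be the Boolean vector nearest to $q$. A clause contributes zero to the sum if $b$ satisfies it, and at least one if not. Hence
$$\mathrm{ReLU}(f_\chi)=\chi(b)\,\mathrm{ReLU}(1-4\Delta(q)).$$
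A two-layer Transformer computes this function by first writing $f_\chi$ into a spare coordinate. Its value, and the label of $f_\chi$, can be computed at any input from one membership query to $\chi$. Both equal $\chi$ on Boolean tokens. Either learner would thus learn CNF formulas with membership queries. The assumed generators give one-way functions, so this contradicts the two results above. ∎

### 6.1 Discussion

Three questions remain open. (i) Our learner reads polynomially many bits of each answer, and it uses the finite bit length of the weights to round. We do not know whether Theorem 5.1 holds for bounded real weights under inverse-polynomial noise. (ii) Normalisation destroys the affine form of the leading coefficients in (4), and rotary encodings destroy invariance under repeating tokens. Either would need a new version of Lemma 4.7. (iii) The extra heads in Theorem 4.1 come only from Lemma 4.9. It is open whether an equivalent model with the original number of heads can always be found efficiently.

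## Impact Statement

This work shows that no choice of weights protects a one-layer Transformer of the form studied here from a user who can submit real vectors and read precise outputs. The algorithm needs much more precision than deployed systems provide, so it is not a practical attack. It suggests that defences for such models must restrict the interface.

## A. Technical Tools

**Lemma A.1.** *Let $z_1,\dots,z_r\in[1/2,2]$ be at least $\gamma$ apart, where $0<\gamma\le1$. If $G(j)=\sum_h(A_h+jC_h)z_h^j$, then*
$$\max_h(|A_h|+|C_h|)\le(2/\gamma)^{O(r^2)}\max_{1\le j\le2r}|G(j)|.$$

*Proof.* The matrix of this system is a confluent Vandermonde matrix, with determinant $\prod_hz_h^3\prod_{h<h'}(z_h-z_{h'})^4$ up to sign. Its entries are at most $2r\cdot4^r$. Apply Cramer's rule. ∎

**Lemma A.2.** *There is an odd $N_0=O(H^2)$ such that the numbers $\theta_j=\log\frac j{N_0-j}$, $1\le j<N_0$, have the following properties.*

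*(a) $|\sigma^{(n)}(\theta_j)|\ge N_0^{-n-1}$ for all $j$ and all $n\ge0$.*

*(b) There are real weights $\mu_j$ with $\sum_j\mu_j=1$ and $\sum_j\mu_j\operatorname{sign}\sigma^{(n)}(\theta_j)=0$ for $2\le n\le H$.*

*Proof.* (a) Since $\sigma'=\sigma(1-\sigma)$, the number $\sigma^{(n)}(\theta_j)$ is an integer polynomial of degree $n+1$ evaluated at $\sigma(\theta_j)=j/N_0$. It suffices to show that it is nonzero, which is clear for $n=0$.

For $n\ge1$, put $t=e^\theta$. Then $\sigma^{(n)}(\theta)=tE_n(t)/(1+t)^{n+1}$, where
$$E_1=1,\qquad E_{n+1}=(1+t)(E_n+tE_n')-(n+1)tE_n.$$
By induction, $E_n$ has integer coefficients, degree $n-1$, constant term $1$ and leading coefficient $\pm1$. Its only possible positive rational root is therefore $1$. As $N_0$ is odd, $e^{\theta_j}\ne1$.

(b) The sigmoid has simple poles of residue one at the odd multiples of $i\pi$. Differentiating its partial fraction expansion gives, for odd $l$,
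$$(-1)^{(l-1)/2}\sigma^{(l)}(\theta)=\frac{2\,l!}{\pi^{l+1}}\sum_{k=1,3,5,\dots}\operatorname{Re}\,(k+i\theta/\pi)^{-l-1}.\tag{6}$$
Let $S_l(\theta)$ be the sign of this quantity. Note that $S_1\equiv1$.

Write $\theta=\pi\tan\varphi$ with $0<\varphi\le\pi/6$, and let $l\ge3$. The term $k=1$ of the sum equals $\cos^{l+1}\!\varphi\,\cos((l+1)\varphi)$. The other terms total at most $2\cdot3^{-l-1}\le2(0.4)^{l+1}\cos^{l+1}\!\varphi$ in absolute value. Since $2(0.4)^{l+1}<1/(2l+1)$,
$$S_l(\theta)=\operatorname{sign}\cos((l+1)\varphi)\quad\text{whenever}\quad|\cos((l+1)\varphi)|\ge\frac1{2l+1}.$$

For each odd $n$ with $3\le n\le H+2$, choose a point $\vartheta_n$ among the $\theta_j$ whose angle $\varphi$ lies in $[\frac\pi{2n+1},\frac\pi{2n}]$. This is possible for some odd $N_0=O(H^2)$, because consecutive $\theta_j$ in $[0,2]$ are $O(1/N_0)$ apart. At $\vartheta_n$ we have
$$\cos((n+1)\varphi)\le-\sin\frac\pi{4n+2}\le-\frac1{2n+1},$$
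and, for odd $l\le n-2$,
$$\cos((l+1)\varphi)\ge\sin\frac\pi{2l+4}\ge\frac1{l+2}.$$
Hence $S_n(\vartheta_n)=-1$, and $S_l(\vartheta_n)=1$ for every odd $l<n$.

It follows that the functions $S_l$, for odd $l\le H$, are linearly independent on the points $\vartheta_n$. To see this, take a nontrivial vanishing combination and let $n$ be its largest index with a nonzero coefficient. Since $S_1\equiv1$, we have $n\ge3$. Subtracting the values at $\vartheta_n$ and $\vartheta_{n+2}$ shows that this coefficient is zero, a contradiction.

So there are weights on the $\vartheta_n$ that sum to one and annihilate $S_l$ for every odd $l$ with $3\le l\le H$. Split each weight equally between $\vartheta_n$ and $-\vartheta_n$, which is also one of the $\theta_j$. For odd $l$, the function $\sigma^{(l)}$ is even, so these sums do not change. For even $l\ge2$, it is odd, so its signs cancel in pairs. ∎
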